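\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\act}[1]{\textsf{#1}}

\title{Maximal Inequalities and Bonus-Free Exploration\\ in Risk-Sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online algorithms for reinforcement learning with the entropic risk measure explore by adding a bonus to an empirical moment generating function. We ask what the algorithm RSVI2 of Fei, Yang, Chen and Wang does when its bonus is deleted. The answer depends on the sign of the risk parameter $\beta$. A risk-seeking agent can lose almost the whole horizon $H$ in every episode. A strongly risk-averse agent is nearly optimal on every MDP. For $\beta\le-1$ and $S$ states, its worst-case long-run loss per episode is of order $H\log(2+\min\{|\beta|,\log S\})/|\beta|$, and the leading constant is asymptotically one. The upper bound follows from an iterated maximal inequality for empirical value functions. The lower bound uses an MDP in which the agent stops collecting data at the worst moments. We also show that the remaining loss is caused by the reuse of data: with fresh samples, a bonus-free agent has sublinear regret for every $\beta<0$.
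\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning (RL), a policy is judged by the spread of its return as well as by its mean. The classical criterion is the entropic risk measure
\[
V^{\pi}=\frac1\beta\log\E_\pi[e^{\beta R}],
\]
where $R$ is the total reward of an episode. The agent seeks risk if $\beta>0$ and avoids it if $\beta<0$.

For an unknown MDP with horizon $H$, Fei, Yang, Chen and Wang \cite{fei21} estimate $e^{\beta Q}$ by a sample average and shift the estimate by a \emph{doubly decaying bonus}. Over $K$ episodes, their algorithm RSVI2 satisfies (informally)
\[
\reg(K)\lesssim\frac{e^{|\beta|H}-1}{|\beta|H}\sqrt{\mathrm{poly}(H)\cdot K}.
\]
The bonus is chosen to exceed the estimation error, and the two signs of $\beta$ are handled alike. However, the error of a sample average of positive numbers is lopsided. Such an average can typically be far below its mean, but it is rarely far above. When $\beta<0$, an average that is too small gives a value that is too large, which is the direction that exploration needs. This suggests a question: \emph{how much does RSVI2 lose if it has no bonus at all?}

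In this paper, we answer the question for all $\beta$. Let $\ell$ be the long-run regret per episode of the bonus-free algorithm, in the worst case over MDPs with $S$ states. We prove that
\[
\ell\asymp
\begin{cases}
H, & \beta\ge-1,\\[2pt]
\dfrac{H}{|\beta|}\log\big(2+\min\{|\beta|,\log S\}\big), & \beta\le-1.
\end{cases}
\]
Thus the risk-averse agent explores unaided, up to a fraction of the horizon that vanishes as $\beta\to-\infty$. The risk-seeking agent does not. No assumption is made on the MDP.

Our contributions are as follows.
\begin{enumerate}
\item For every $\beta$, we bound the bonus-free estimates from below, uniformly in time. The bound involves the quantile of the optimal return at a level given by a product of $H-1$ uniform variables. It does not depend on the numbers of states, actions or episodes.
\item For $\beta\le-1$, we deduce a finite-time regret bound. The usual factor exponential in $|\beta|H$ is replaced by a second-moment ratio of the given MDP.
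\item We prove matching lower bounds on $\ell$. They identify its order for all parameters and its leading constant. When $S$ is unrestricted they also identify the second term, giving $\ell=H(\log|\beta|+1+o(1))/|\beta|$ for large $|\beta|$ and $H\gg\log|\beta|$.
\item We show that the loss disappears for every $\beta<0$ if the agent replays its old policies instead of reusing its old data.
\end{enumerate}

\section{Related works}

The entropic criterion for MDPs goes back to \cite{howard}. Regret bounds were obtained in \cite{fei20} and improved in \cite{fei21}. Later work gave gap-dependent bounds \cite{feixu}, distributional algorithms \cite{liang}, problem-dependent bounds \cite{hu} and tight bounds for best policy identification \cite{essakine}. These online algorithms all enforce optimism through a bonus or a confidence set. The results of \cite{mortensen,bahrami} assume a generative model, so exploration does not arise there.

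The closest positive result concerns the worst-case criterion, which is the limit $\beta\to-\infty$. There an empirical minimum can never fall below the true minimum. This underlies the algorithm of Heger \cite{heger} and the constant regret bound of Du, Wang and Huang \cite{du} for worst-path RL. For finite $\beta$ this sure optimism fails, and we determine by how much.

For risk-neutral agents, the failure of greedy learning is well known in adaptive control \cite{borkar}, in the study of organizations \cite{denrell} and in bandits \cite{banihashem,slivkins}. Known successes rely on structure in the environment, such as diverse contexts \cite{bastani} or many arms \cite{bayati,jedor}. The last two works control a greedy bandit algorithm through the lowest point reached by a sample mean. Our envelope in Section~\ref{sec:approach} extends that device to MDPs. We know of no earlier near-optimality guarantee for bonus-free learning at finite $\beta$ on general MDPs.

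Our probabilistic tools are classical. The comparison of a maximal function with the Hardy--Littlewood transform appears in \cite{blackwell}, and the iteration of maximal inequalities over several parameters in \cite{cairoli}. That a stopping rule can inflate a sample mean by a logarithm is due to \cite{mccabe,davis}. The one-sided accuracy of the logarithm of an unbiased estimate is used in Monte Carlo methods \cite{grosse}. Our second algorithm combines the optimistic bias of sample average approximation \cite{mak} with the replay of earlier policies, as in \cite{agarwal}.

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes a positive universal constant that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$.

\section{Problem background}

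\subsection{Episodic and finite-horizon MDP}

We use the model of \cite{fei21}. There are $S$ states, $A$ actions and $H\ge2$ steps. Action $a$ in state $s$ at step $h$ pays a deterministic reward $r_h(s,a)\in[0,1]$ and leads to a state drawn from $P_h(\cdot\,|\,s,a)$. The agent knows neither $r$ nor $P$. Every episode starts in the same state $s_1$, which we omit from the notation for values at step $1$. A policy $\pi$ assigns an action $\pi_h(s)$ to each step and state. The return of an episode is $R=\sum_h r_h(s_h,a_h)$.

\subsection{Risk-sensitive RL}

Let $u(x)=(e^{\beta x}-1)/\beta$, with $u(x)=x$ if $\beta=0$. This function is increasing for every $\beta$. The entropic risk of a bounded variable is $\rho(X)=u^{-1}(\E u(X))$. It is monotone in $X$, nondecreasing in $\beta$, and satisfies $\rho(c+X)=c+\rho(X)$. The values $V_h^\pi(s)$ and $Q_h^\pi(s,a)$ are the entropic risks of the reward collected from step $h$ on. We write $\pi^*$ for a policy that is optimal from every step and state, and $V_h^*$ for its value.

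\paragraph{Exponential Bellman equation.} For $\beta\ne0$, and with $V^\pi_{H+1}=0$, we have
\begin{equation}\label{eq:ebe}
e^{\beta Q_h^\pi(s,a)}=e^{\beta r_h(s,a)}\sum_{s'}P_h(s'\,|\,s,a)\,e^{\beta V_{h+1}^\pi(s')},\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).
\end{equation}

\paragraph{Performance measures.} If the agent follows $\pi^k$ in episode $k$, then $\reg(K)=\sum_{k\le K}(V_1^*-V_1^{\pi^k})$. For $\beta<0$, our finite-time bounds involve
\[
\chi=\max_\pi\frac{\E_\pi[e^{2\beta R}]}{(\E_\pi[e^{\beta R}])^2}\in[1,e^{|\beta|H}].
\]
This ratio equals $1$ on deterministic MDPs. The algorithms do not use it.

\section{Analysis of bonus-free RL}

\subsection{Mechanism of existing analysis}

Let $V_1^k$ be the agent's estimate of the optimal value at the start of episode $k$. Analyses based on optimism split the regret of an episode as
\begin{equation}\label{eq:split}
V_1^*-V_1^{\pi^k}=(V_1^*-V_1^k)+(V_1^k-V_1^{\pi^k}).
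\end{equation}
The second term corrects itself, because an overrated policy is played and so produces data. The first term does not, because an underrated action may never be tried again. The bonus is there to make the first term nonpositive. In \cite{fei21} it is proportional to $|e^{\beta(H-h+1)}-1|/\sqrt{N}$ after $N$ visits. For $\beta\le-1$ this is of order $1/\sqrt N$, although the quantity being estimated can be as small as $e^{-|\beta|H}$.

\subsection{Approach via maximal inequalities}\label{sec:approach}

We give an informal account here and prove the statements in the appendices. Let $\beta<0$, and let $R_1,R_2,\dots$ be independent returns of one action with value $V$. The weak maximal inequality for sample means gives
\[
\P\Big(\inf_{n\ge1}\frac1\beta\log\frac1n\sum_{i\le n}e^{\beta R_i}<V-x\Big)\le e^{-|\beta|x}.
\]
So whenever the agent stops sampling, it is unlikely to underrate the action by much more than $1/|\beta|$. For $\beta>0$, the same inequality limits only the overrating.

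In an MDP, the estimate of $V_1^{\pi^*}$ depends on $SH$ sample sizes, all chosen adaptively. We therefore take the worst sample size at every step and state. This gives a random \emph{envelope} $W_h(s)$ that lies below $V_h^k(s)$ for all $k$. Using a maximal inequality once per sample size would cost $SH$ factors. We pay only one per step. By \eqref{eq:ebe}, the reward collected before step $h$ can be moved inside the sample average at step $h$. All states of that step can then be treated together, by following an independent trajectory. The outcome is that each step replaces a quantile level $x$ by $xU$.

\section{Algorithms}

\subsection{Overview of algorithms}

Given a set of episodes, let $N_h(s,a)$ be the visit counts and $\widehat P_h$ the empirical kernels. We set $\widehat P_h(\cdot\,|\,s,a)=0$ when $N_h(s,a)=0$, and call such an action \emph{untried}. Starting from $V_{H+1}=0$, the \emph{bonus-free backup} computes
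\begin{equation}\label{eq:backup}
Q_h(s,a)=
\begin{cases}
r_h(s,a)+u^{-1}\Big(\sum_{s'}\widehat P_h(s'\,|\,s,a)\,u(V_{h+1}(s'))\Big), & N_h(s,a)\ge1,\\
H-h+1, & N_h(s,a)=0,
\end{cases}
\end{equation}
and $V_h(s)=\max_aQ_h(s,a)$. A greedy policy attains these maxima. Ties may be broken by any rule that depends only on the past.

Algorithm~\ref{alg:one} is RSVI2 with its bonus constant set to zero, in which case the truncation in RSVI2 has no effect. Algorithm~\ref{alg:two} uses the same backup on fresh data. Neither has a tuning parameter.

\begin{algorithm}[h]
\caption{RSVI0}\label{alg:one}
\begin{algorithmic}[1]
\For{episode $k=1,2,\dots$}
\State Compute $Q^k,V^k$ by \eqref{eq:backup} from episodes $1,\dots,k-1$
\State Run a policy $\pi^k$ that is greedy for $Q^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{RSVI0 with policy replay}\label{alg:two}
\begin{algorithmic}[1]
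\For{phase $j=1,2,\dots$}
\State Run each of $\bar\pi^1,\dots,\bar\pi^{j-1}$ for one episode
\State Compute $\bar Q^j,\bar V^j$ by \eqref{eq:backup} from these $j-1$ episodes only
\State Let $\bar\pi^j$ be greedy for $\bar Q^j$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Reuse of data}

\paragraph{Origin of the logarithm.} Suppose that a bad outcome has probability $p$, and that sampling stops at its first occurrence $\tau$. The estimate $1/\tau$ of $p$ then has mean $p\log(1/p)/(1-p)$. Outcomes with $p=e^{-|\beta|}$ matter to a risk-averse agent, and for them the inflation is a factor of about $|\beta|$. A greedy agent applies such a stopping rule whenever it gives up an action after a bad experience. Algorithm~\ref{alg:one} then reuses the inflated estimate to judge \emph{other} actions that lead to the same state. Our lower bound makes this happen at almost every step.

\paragraph{Comparison with optimistic initialization.} R-max \cite{rmax} keeps an action at its optimistic value until it has been sampled enough for an accurate estimate. The method of \cite{szita} uses a fictitious reward so large that it acts as a bonus. In \eqref{eq:backup}, the initial value of an action is discarded after a single sample.

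\section{Main results}

We begin with the optimism that the estimates have without a bonus.

\begin{thm}\label{thm:opt}
Let $\beta\in\mathbb R$ and $\delta\in(0,1)$. Let $F^{-1}$ be the quantile function of the return of any fixed policy. With probability at least $1-\delta$, Algorithm~\ref{alg:one} satisfies
\[
V_1^k\ \ge\ \rho\big(F^{-1}(\delta\,U_1\cdots U_{H-1})\big)\qquad\text{for all }k\ge1.
\]
\end{thm}

For a risk-averse agent, the right side is close to the value of the policy. Put $L_S=\max\{2,\log S\}$ and
\[
\Delta(\delta)=\frac1{|\beta|}\min\Big\{H\log(e|\beta|)+\log\tfrac1\delta,\ \ \frac{H\log(eL_S)+\log\frac1\delta}{1-1/L_S}\Big\}.
\]

\begin{thm}\label{thm:regret}
Let $\beta\le-1$, $\delta\in(0,1)$ and $\iota=\log(2HS^2AK/\delta)$. With probability at least $1-2\delta$, Algorithm~\ref{alg:one} satisfies
\[
\reg(K)\le K\Delta(\delta)+C\Big(\frac{H\iota}{|\beta|}\sqrt{\chi S^2AK}+\chi H^3S^2A\iota^2\Big).
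\]
\end{thm}

The linear term is sharp. For Algorithm~\ref{alg:one} with any given tie-breaking rule, define
\[
\ell(\beta,H,S)=\sup\ \limsup_{K\to\infty}\frac{\E\,\reg(K)}{K},
\]
where the supremum is over MDPs with horizon $H$ and at most $S$ states.

\begin{thm}\label{thm:sharp}
Let $H\ge5$ and $S\ge2$.
\begin{enumerate}
\item[(a)] If $\beta\ge-1$, then $\ell(\beta,H,S)\asymp H$. If $\beta\ge1/H$, then $\ell(\beta,H,S)\ge H-1-\log(e\beta H)/\beta$.
\item[(b)] If $\beta\le-1$ and $L=\min\{|\beta|,\log S\}$, then
\[
\ell(\beta,H,S)\asymp\frac{H\log(2+L)}{|\beta|}.
\]
The ratio of the two sides tends to $1$ as $\min\{H,L\}\to\infty$.
\item[(c)] If $\beta\le-1$, then
\[
\Big(1-\frac C{|\beta|}\Big)(H-4)\log(e|\beta|)-C\log H\ \le\ |\beta|\sup_S\ell(\beta,H,S)\ \le\ H\log(e|\beta|)+1.
\]
\end{enumerate}
All the lower bounds hold with two actions.
\end{thm}

\begin{thm}\label{thm:replay}
Let $\beta<0$ and $\iota=\log(2HSAK)$. Algorithm~\ref{alg:two} satisfies
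\[
\E\,\reg(K)\lesssim\frac{H\iota}{|\beta|}\sqrt{\chi S^2A}\,K^{3/4}+\chi H^3S^2A\iota^2\sqrt K.
\]
\end{thm}

The four theorems are proved in Appendices \ref{app:opt}--\ref{app:replay}.

The bounds of \cite{fei21} depend on $\beta$ only through $|\beta|$. Theorem~\ref{thm:sharp} shows that the bonus nevertheless plays very different roles for the two signs. Deleting it costs nearly everything when $\beta$ is large and positive. When $\beta$ is large and negative, it costs at most a fraction of about $\log(e|\beta|)/|\beta|$ of the horizon. By part (c), even the factor $e$ is correct: if $|\beta|\to\infty$ and $H/\log|\beta|\to\infty$, then
\[
\sup_S\ell(\beta,H,S)=\frac{H}{|\beta|}\big(\log|\beta|+1+o(1)\big).
\]

Algorithm~\ref{alg:one} has linear regret in the worst case, so RSVI2 is eventually better there. On benign MDPs, however, deleting the bonus can save exponentially many episodes. Take $\beta\le-1$ and a deterministic MDP whose two initial actions give returns $H/2$ and $H$. RSVI2 holds the worse action at the maximal value until its bonus drops below $e^{-|\beta|H/2}$. If ties favor that action, it is played in $\Omega(\min\{K,e^{|\beta|H}\})$ episodes. On any deterministic MDP, each episode of Algorithm~\ref{alg:one} is optimal or uses an untried action, so at most $HSA$ episodes are suboptimal. In general $\chi$ can be of order $e^{|\beta|H}$, in line with the lower bounds of \cite{fei20,essakine}.

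Theorem~\ref{thm:opt} is also informative for $\beta>-1$. Its proof shows that $H-1$ can be replaced by any $d\ge1$ such that the policy has random transitions in at most $d$ steps. For $d=1$ and any $\beta<0$, this gives $V_1^k\ge V_1^*-\log(1/\delta)/|\beta|$. For $\beta=0$, suppose that the optimal return is $\sigma$-sub-Gaussian. Then $F^{-1}(x)\ge V_1^*-\sigma\sqrt{2\log(1/x)}$, and Jensen's inequality gives $V_1^k\ge V_1^*-\sigma\sqrt{2(H-1+\log(1/\delta))}$.

\appendix

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

We draw the transitions in advance. Each triple $(h,s,a)$ receives a \emph{sample sequence} $\xi_1(h,s,a),\xi_2(h,s,a),\dots$ of draws from $P_h(\cdot\,|\,s,a)$, with all draws independent. The $i$-th visit to the triple uses the $i$-th entry. This does not change the law of the learning process.

Fix a policy $\pi$. Its envelope is defined by $W_{H+1}=0$ and
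\begin{equation}\label{eq:env}
W_h(s)=r_h(s,a)+\inf_{n\ge1}u^{-1}\Big(\frac1n\sum_{i\le n}u\big(W_{h+1}(\xi_i(h,s,a))\big)\Big),\qquad a=\pi_h(s).
\end{equation}
It satisfies $0\le W_h\le H-h+1$ and depends only on the sample sequences of steps $h,\dots,H$. By Lemma~\ref{lem:env} below, it is enough to prove that
\begin{equation}\label{eq:envq}
\P\Big(W_1<\rho\big(F^{-1}(\delta U_1\cdots U_{H-1})\big)\Big)\le\delta.
\end{equation}

For a bounded variable $X$ and $x\in(0,1)$, let $X^\downarrow(x)=\inf\{\lambda:\P(X>\lambda)\le x\}$. Then $\P(X>X^\downarrow(x))\le x$. Draw a trajectory $s_1,\dots,s_H$ of $\pi$ independently of all sample sequences. Let $R_h$ be its reward in steps $1,\dots,h$, with $R_0=0$, and put
\[
X_h=-u\big(R_{h-1}+W_h(s_h)\big).
\]
Then $X_1=-u(W_1)$ and $X_H=-u(R)$.

Fix $h<H$ and let
\[
f_i=-u\big(R_h+W_{h+1}(\xi_i(h,s_h,\pi_h(s_h)))\big).
\]
Applying $\rho(c+X)=c+\rho(X)$ to each empirical distribution in \eqref{eq:env} gives $X_h=\sup_n\frac1n\sum_{i\le n}f_i$. Given $s_1,\dots,s_h$ and the sample sequences of the later steps, the $f_i$ are independent and each has the conditional law of $X_{h+1}$. Hence $(f_i)$ is stationary, and $f_1$ has the law of $X_{h+1}$. Lemma~\ref{lem:max} gives
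\[
X_h^\downarrow(x)\le\E\,X_{h+1}^\downarrow(xU)\qquad\text{for all }x\in(0,1).
\]
If all transitions of $\pi$ at step $h$ are deterministic, then $X_h=X_{h+1}$ and this step can be skipped.

Iterating, we get $X_1^\downarrow(\delta)\le\E X_H^\downarrow(\delta U_1\cdots U_{H-1})$. Moreover, $X_H^\downarrow(x)=-u(F^{-1}(x))$ for almost every $x$. So with probability at least $1-\delta$,
\[
u(W_1)\ge\E\,u\big(F^{-1}(\delta U_1\cdots U_{H-1})\big),
\]
which is \eqref{eq:envq}. \qed

\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:env}
Algorithm~\ref{alg:one} satisfies $V_h^k(s)\ge W_h(s)$ for all $k,h,s$. This remains true if untried actions at step $h$ receive any values of at least $H-h+1$.
\end{lem}
\begin{proof}
We use backward induction on $h$. Let $a=\pi_h(s)$. If $a$ is untried, then $Q_h^k(s,a)\ge H-h+1\ge W_h(s)$. If it has been tried $n$ times, then $V_{h+1}^k\ge W_{h+1}$ shows that $Q_h^k(s,a)-r_h(s,a)$ is at least the $n$-th term of the infimum in \eqref{eq:env}. Finally, $V_h^k(s)\ge Q_h^k(s,a)$.
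\end{proof}

\begin{lem}\label{lem:max}
Let $(f_i)$ be bounded and stationary, and let $M=\sup_n\frac1n\sum_{i\le n}f_i$. For all real $\lambda$ and all $x\in(0,1)$,
\[
\lambda\,\P(M>\lambda)\le\E[f_1\mathbf 1\{M>\lambda\}],\qquad M^\downarrow(x)\le\E f_1^\downarrow(xU).
\]
\end{lem}
\begin{proof}
The first inequality is the maximal ergodic lemma \cite{durrett} applied to $f_i-\lambda$. For the second, let $g(x)=\E f_1^\downarrow(xU)=\frac1x\int_0^xf_1^\downarrow$, which is nonincreasing. If $\lambda<M^\downarrow(x)$, then $x'=\P(M>\lambda)>x$. The integral of $f_1$ over an event of probability $x'$ is at most $x'g(x')$. The first inequality therefore gives $\lambda\le g(x')\le g(x)$.
\end{proof}

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

Write $\eta=|\beta|$, and let $W$ be the envelope of $\pi^*$. By \eqref{eq:split} and Lemma~\ref{lem:env},
\begin{equation}\label{eq:dec}
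\reg(K)\le K(V_1^*-W_1)+\sum_{k\le K}(V_1^k-V_1^{\pi^k}).
\end{equation}
By Lemma~\ref{lem:tail} below, the first term is at most $K\Delta(\delta)$ with probability at least $1-\delta$.

For the second term, put $\gamma_h^k(s,a)=2\iota/\max\{1,N_h^k(s,a)\}$. The Chernoff bound says that the frequency of an event of probability $p$ in $n$ trials is below $p-\sqrt{2p\iota/n}$ with probability at most $e^{-\iota}$. Take a union bound over $(h,s,a,s')$ and $n\le K$. With probability at least $1-\delta/2$, condition \eqref{eq:lowertail} of Lemma~\ref{lem:over} then holds with $\gamma=\gamma^k$ in every episode $k\le K$. For untried actions it holds trivially.

Fix $h$. Let $Y_k=1/\max\{1,N_h^k(s_h^k,a_h^k)\}$, and let $\bar Y_k$ be its mean given the past. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp(\sum_{k\le K}(\bar Y_k/2-Y_k))$ has mean at most one. With probability at least $1-\delta/2$, it follows that for all $h$,
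\[
\sum_{k\le K}\bar Y_k\le2\sum_{k\le K}Y_k+2\iota\le2SA(2+\log K)+2\iota.
\]
Thus the quantities $\varepsilon_k$ of Lemma~\ref{lem:over} satisfy $\sum_k\varepsilon_k^2\lesssim\chi H^2S^2A\iota^2$. By that lemma and the Cauchy--Schwarz inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:oversum}
\sum_{k\le K}(V_1^k-V_1^{\pi^k})\lesssim\frac{H\iota}\eta\sqrt{\chi S^2AK}+\chi H^3S^2A\iota^2.
\end{equation}
Together with \eqref{eq:dec}, this proves the theorem. \qed

\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:tail}
Let $\beta=-\eta\le-1$. The envelope of any policy $\pi$ satisfies $\P(V_1^\pi-W_1>\Delta(\delta))\le\delta$.
\end{lem}
\begin{proof}
Let $Z_h=e^{-\eta V_h^\pi}$ and $\Phi_h=e^{-\eta W_h}$. We treat the two terms in the definition of $\Delta$ separately.

The function $f=e^{-\eta F^{-1}}$ takes values in $[0,1]$ and has integral $Z_1$. The variable $\delta U_1\cdots U_{H-1}$ has the nonincreasing density
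\[
g(x)=\mathbf 1\{x<\delta\}\frac{\log^{H-2}(\delta/x)}{\delta\,(H-2)!}.
\]
Since $(f-\mathbf 1_{(0,Z_1]})(g-g(Z_1))\le0$, we have $\int fg\le\int_0^{Z_1}g$. Put $z=Z_1/\delta\ge e^{-\eta H}$. Markov's inequality and $\E U^{-(1-1/\eta)}=\eta$ give
\[
\int fg\le\P(U_1\cdots U_{H-1}\le z)\le z^{1-1/\eta}\eta^{H-1}\le z\,(e\eta)^H.
\]
By \eqref{eq:envq},
\begin{equation}\label{eq:phitail}
\P\big(\Phi_1>(e\eta)^HZ_1/\delta\big)\le\delta,
\end{equation}
which is the first bound.

For the second, let $q=1-1/L_S$. We show by backward induction that
\[
\E\,\Phi_h(s)^q\le(eL_S)^{H-h+1}Z_h(s)^q.
\]
Write $r,P$ for the reward and transition law of $(h,s,\pi_h(s))$, and let $m=e^{-\eta r}\sum_{s'}P(s')\Phi_{h+1}(s')$. Given the later sample sequences, Lemma~\ref{lem:max} bounds the probability of $\Phi_h(s)>\lambda$ by $\min\{1,m/\lambda\}$. Integrating gives $\E\,\Phi_h(s)^q\le L_S\,\E m^q$. Subadditivity of $x^q$, the induction hypothesis and H\"older's inequality give
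\[
\E m^q\le(eL_S)^{H-h}\sum_{s'}\big(e^{-\eta r}P(s')Z_{h+1}(s')\big)^q\le(eL_S)^{H-h}S^{1-q}Z_h(s)^q.
\]
As $S^{1-q}\le e$, the induction is complete. Markov's inequality now yields $\P(V_1^\pi-W_1>x)\le(eL_S)^He^{-q\eta x}$.
\end{proof}

\begin{lem}\label{lem:over}
Let $\beta=-\eta<0$. Let $V$ be computed by \eqref{eq:backup}, and let $\pi$ be greedy. Suppose that for all $h,s,a,s'$,
\begin{equation}\label{eq:lowertail}
(P_h-\widehat P_h)(s'\,|\,s,a)\le\sqrt{P_h(s'\,|\,s,a)\,\gamma_h(s,a)}.
\end{equation}
Then $V_1-V_1^\pi\le2\varepsilon/\eta+4H\varepsilon^2$, where $\varepsilon=\big(\chi HS\sum_h\E_\pi\gamma_h(s_h,a_h)\big)^{1/2}$.
\end{lem}
\begin{proof}
Let $Z_h=e^{-\eta V_h^\pi}$, $G_h=e^{-\eta V_h}$ and $D_h=(Z_h-G_h)_+$. At the action $\pi_h(s)$, whether tried or not,
\[
G_h\ge e^{-\eta r_h}\widehat P_hG_{h+1}\ge e^{-\eta r_h}\min\{P_h,\widehat P_h\}(Z_{h+1}-D_{h+1}).
\]
Subtracting from \eqref{eq:ebe} and using \eqref{eq:lowertail}, we obtain
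\[
D_h\le e^{-\eta r_h}\big[(P_h-\widehat P_h)_+Z_{h+1}+P_hD_{h+1}\big]\le e^{-\eta r_h}\Big[\sqrt{S\gamma_h\,P_hZ_{h+1}^2}+P_hD_{h+1}\Big].
\]
Unrolling and applying the Cauchy--Schwarz inequality gives
\[
D_1\le\sum_h\sqrt{S\,\E_\pi\gamma_h}\ \sqrt{\E_\pi\big[e^{-2\eta R_h}Z_{h+1}(s_{h+1})^2\big]}.
\]
The variable $e^{-\eta R_h}Z_{h+1}(s_{h+1})$ is a conditional expectation of $e^{-\eta R}$. Its second moment is therefore at most $\chi Z_1^2$, and $D_1\le\varepsilon Z_1$. If $\varepsilon\le1/2$, then $V_1-V_1^\pi\le-\log(1-\varepsilon)/\eta\le2\varepsilon/\eta$. Otherwise $V_1-V_1^\pi\le H\le4H\varepsilon^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\paragraph{Upper bounds.} We always have $\ell\le H$. Let $\beta=-\eta\le-1$. By \eqref{eq:oversum} with $\delta=1/K$, the expectation of the sum in \eqref{eq:dec} is at most $o(K)$. Integrating the tail bound of Lemma~\ref{lem:tail} then gives
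\[
\ell(\beta,H,S)\le\frac1\eta\min\Big\{H\log(e\eta)+1,\ \frac{H\log(eL_S)+1}{1-1/L_S}\Big\}.
\]
This implies all the upper bounds in (b) and (c).

\paragraph{Lower bounds with two states.} We place MDPs \emph{in series} by sending every state at the last step of one block to the initial state of the next. Leftover steps pay nothing. Since $\rho(c+X)=c+\rho(X)$, the regret of a policy is the sum of its regrets in the blocks.

Let $x=1$ if $\beta\ge-1$, and $x=1/|\beta|$ otherwise. Consider a block of two steps. At the second step, a good state pays $x$ and a bad state pays $0$. At the first step, a risky action pays $0$ and leads to each of them with probability $1/2$. A safe action pays $x/4$ and leads to the bad state. Since $\beta\ge-1/x$, the risky action has value at least $-x\log\frac{1+e^{-1}}2\ge3x/8$.

With probability $1/2$, the first entry of the risky sample sequence is the bad state. After one try, the risky action then has estimate $V_{h+1}^k(\text{bad})$. This is below the estimate of the safe action forever, so the risky action is used at most once. Placing $\lfloor H/2\rfloor$ blocks in series gives
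\begin{equation}\label{eq:simple}
\ell(\beta,H,2)\ge\lfloor H/2\rfloor\,x/16.
\end{equation}

Next let $\beta\ge1/H$. Use one block of $H$ steps, in which the good and bad states are absorbing and pay $1$ and $0$ per step. Let the risky action reach the good state with probability $p=1/(\beta H)$, and let the safe action pay an arbitrarily small positive reward. The same argument gives
\[
\ell(\beta,H,2)\ge(1-p)\Big(H-1-\frac{\log(1/p)}\beta\Big)\ge H-1-\frac{\log(e\beta H)}\beta.
\]
This proves (a).

\paragraph{Lower bounds with many states.} Let $\beta=-\eta\le-1$. For $\eta\ge\eta_0$, the lower bound in (c) follows from Lemma~\ref{lem:trap} below with $d=H-4$. The probability $1-4/\eta$ is absorbed by enlarging $C$. For $\eta<\eta_0$ the bound is trivial once $C\ge\eta_0$.

For (b), fix $d$ and put $\eta_1=\min\{\eta,(\log S)/C_d\}\ge L/C_d$. Suppose that $\eta_1\ge\eta_0$. Take the MDP of Lemma~\ref{lem:trap} for $\eta_1$, multiply its rewards by $x=\eta_1/\eta\le1$, and place $\lfloor H/(d+4)\rfloor$ copies in series. The copies occupy different steps, so they can share the same $S$ states.

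Consider one copy. Subtract from its estimates the current estimate of the state that follows the copy, and divide by $x$. At tried actions, the resulting numbers obey \eqref{eq:backup} for the unscaled block with parameter $-\eta_1$. At local step $h$, an untried action has value $(d+5-h+\sigma_k)/x$ for some $\sigma_k\ge0$. These values are admissible in the sense defined below, so Lemma~\ref{lem:trap} applies to every copy. Hence
\[
\ell(\beta,H,S)\ge\frac1\eta\Big\lfloor\frac H{d+4}\Big\rfloor\Big[\Big(1-\frac C{\eta_1}\Big)d\log(e\eta_1)-C\log(d+1)\Big].
\]
With $d=1$, this gives the order in (b) when $L$ exceeds a universal constant. Equation \eqref{eq:simple} covers smaller $L$. For fixed $d$ and $\min\{H,L\}\to\infty$, the display shows that the ratio in (b) has lower limit at least $d/(d+4)$. Since $d$ is arbitrary, (b) follows. \qed

\subsection{Auxiliary lemma}

We allow a more general initialization. In episode $k$, untried actions at step $h$ receive a value $I_h^k$. We call these values \emph{admissible} if $I_{H+1}^k\ge0$ and $I_h^k\ge1+I_{h+1}^k$ for all $h\in[H]$. The choice $I_h^k=H-h+1$ is admissible. Backward induction gives $V_h^k\le I_h^k$. A tried action with reward below $1$ therefore has a strictly lower estimate than an untried one.

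\begin{lem}\label{lem:trap}
There are a universal constant $\eta_0$ and constants $C_d\ge1$ with the following property. Let $\beta=-\eta\le-\eta_0$ and $d\ge1$. There are an MDP with horizon $H=d+4$, two actions and at most $e^{C_d\eta}$ states, and an event $\mathcal E$ determined by its sample sequences, such that $\P(\mathcal E)\ge1-4/\eta$ and the following holds. On $\mathcal E$, for all admissible values and all ways of breaking ties, Algorithm~\ref{alg:one} satisfies
\[
V_1^*-V_1^{\pi^k}\ge\frac1\eta\Big[\Big(1-\frac C\eta\Big)d\log(e\eta)-C\log(d+1)\Big]
\]
in all but finitely many episodes.
\end{lem}

\begin{proof}
The MDP contains a forest that is profitable to enter. Each node of the forest has a controller, which stops sampling the node once it looks bad. The agent is first drawn to the controllers, starting with the deepest. When it later tries the forest, it finds the estimates that they left behind and gives up.

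\medskip\noindent\textbf{Step 1: the MDP.} Put
\[
p=e^{-\eta},\qquad\theta_j=(\eta^4p)^j,\qquad\kappa=\eta-4\log\eta-\log3,\qquad y=\frac{\big(e\kappa p(1-2/\eta)\big)^d}{e\,d^{3/2}},
\]
\[
T=\lceil1/\theta_d\rceil,\qquad n_0=1+\lceil4\eta/y\rceil,\qquad B=\lceil\eta\max\{T,n_0^2\}\rceil.
\]
Choose $\eta_0>2e^2$ so that $e\kappa(1-2/\eta)\ge\eta$ for all $\eta\ge\eta_0$. Then $\theta_1<1/3$ and $4p^d\le y\le1/3$.

Rewards are zero unless stated otherwise. Where only one behavior is described, both actions have it.
\begin{itemize}
\item A \emph{sink} is absorbing and pays a constant reward per step. The good sink pays $1$ and the bad sink pays $0$. To \emph{quit at price $\theta$} is to move to a sink whose remaining total reward is $\eta^{-1}\log(1/\theta)$. The $d+1$ sinks needed for this below pay less than $1$ per step.
\item The \emph{nodes} form a forest with levels $1,\dots,d$. There are $B$ roots, at level $d$, and each node of level $j\ge2$ has $B$ children. A node of level $j$ is visited at step $H-j$. Its action \act{drop} leads to the bad sink. Its action \act{go} leads to the good sink with probability $1-p$. Otherwise \act{go} leads to a uniformly random child if $j\ge2$, and to the bad sink if $j=1$.
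\item Each node $v$ of level $j$ has a \emph{controller}, a state that waits in place until step $H-j-1$. At that step, \act{probe} leads to $v$ and \act{quit} quits at price $\theta_j$.
\item The \emph{hub} waits until step $3$. There \act{enter} leads to a uniformly random root, and \act{quit} quits at price $y/4$.
\item At step $1$, the action \act{main} leads to the hub. The action \act{side} pays $1/\eta$ and leads to a uniformly random \emph{gate}.
\item At step $2$, every gate leads to a random \emph{destination}. The destinations of class $0$ are the sinks, and those of class $j\ge1$ are the controllers of level $j$. Each destination of class $j$ has probability $\epsilon^{j+1}$, except that the bad sink receives all the remaining probability.
\end{itemize}
Let $M$ be the number of destinations. Define $\epsilon$ by $\epsilon^{-1/2}=2T+6(d+1)M\eta$, and let $t_j=\lceil\epsilon^{-j-3/2}\rceil$. We use $\lceil\eta t_d^2\rceil$ gates. A gate leads to the bad sink with probability at least $1/2$. All gates have the same transition law, so we let them draw from one common sample sequence. For fixed $d$, each of $T,n_0,B,M,1/\epsilon,t_d$ is at most a fixed power of $e^\eta$. This gives the bound on the number of states.

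Let $\pi$ take \act{main}, \act{enter} and \act{go}. The value $Z_j$ of $e^{-\eta V^\pi}$ at a node of level $j$ satisfies $Z_j=pZ_{j-1}+(1-p)p^j$ with $Z_0=1$. Hence
\begin{equation}\label{eq:Z}
Z_j\le(j+1)p^j,\qquad e^{-\eta V_1^*}\le(d+1)p^d.
\end{equation}
Let $\Phi=e^{-\eta W}$, where $W$ is the envelope of $\pi$; we omit the step from the notation. Apply \eqref{eq:phitail} to the last $j+1$ steps, with $\delta=1/\eta$. Since $\eta(e\eta)^{j+1}Z_j\le(2e^2\eta^3p)^j<\theta_j$, every node $v$ of level $j$ satisfies
\begin{equation}\label{eq:early}
\P(\Phi(v)\ge\theta_j)\le1/\eta.
\end{equation}

\medskip\noindent\textbf{Step 2: misleading nodes.} Call integers $\tau_1,\dots,\tau_j\ge2$ \emph{feasible} if
\[
\prod_{l\le i}\frac1{\tau_l+1}>\theta_i\qquad\text{for all }i\le j.
\]
This implies $\tau_i+1<T$. Let $v$ be a node of level $j$, and let $\xi_1,\xi_2,\dots$ be the sample sequence of its action \act{go}. We say that $v$ has the feasible \emph{type} $(\tau_1,\dots,\tau_j)$ if the following hold.
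\begin{enumerate}
\item[(i)] $\frac1n\sum_{i\le n}\Phi(\xi_i)<\theta_j$ for all $n<\tau_j$.
\item[(ii)] If $j=1$, then $\xi_{\tau_1}$ is the bad sink. If $j\ge2$, then $\xi_{\tau_j}$ is a child of type $(\tau_1,\dots,\tau_{j-1})$ that occurs only once among $\xi_1,\dots,\xi_{\tau_j+1}$.
\end{enumerate}
By induction on $j$, the average in (i) at $n=\tau_j$ is at least $\prod_{i\le j}1/\tau_i>\theta_j$. So $\tau_j$ is the first index at which this average reaches $\theta_j$, and a node has at most one type.

Fix a feasible type with $j\ge2$, and a child $w$ of $v$. The following three events are independent:
\begin{itemize}
\item $\xi_{\tau_j}=w$;
\item $w$ has type $(\tau_1,\dots,\tau_{j-1})$;
\item (i) holds, and $\xi_i\ne w$ for all $i\le\tau_j+1$ other than $\tau_j$.
\end{itemize}
Indeed, the third depends neither on $\xi_{\tau_j}$ nor on the subtree of $w$. By \eqref{eq:early}, its probability is at least $1-1/\eta-T/B\ge1-2/\eta$. The case $j=1$ is the same, without the condition on repetitions. Summing over $w$ and using induction, a root has any given feasible type with probability at least $(p(1-2/\eta))^d$.

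For a root $v$, let $Y(v)=\prod_{i\le d}1/(\tau_i+1)$ if $v$ has type $\tau$, and let $Y(v)=0$ if it has no type. Consider
\[
\mathcal Z=\{z\in[0,\infty)^d:\ z_1+\dots+z_i<i\kappa\text{ for all }i\le d\}.
\]
For $z\in\mathcal Z$, the integers $\tau_i=\lfloor3e^{z_i}\rfloor-1$ are feasible. The set of $z$ that give a fixed $\tau$ has volume at most $\prod_i\log\frac{\tau_i+2}{\tau_i+1}\le\prod_i\frac1{\tau_i+1}$. Hence $\E Y(v)\ge(p(1-2/\eta))^d\,\mathrm{vol}(\mathcal Z)$.

Every $z\ge0$ with mean $\bar z<\kappa$ has a cyclic shift in $\mathcal Z$: start just after an index that maximizes the partial sums of $z_i-\bar z$. Using $d!\le e\,d^{d+1/2}e^{-d}$, we conclude that
\begin{equation}\label{eq:EY}
\mathrm{vol}(\mathcal Z)\ge\frac1d\cdot\frac{(d\kappa)^d}{d!}\ge\frac{(e\kappa)^d}{e\,d^{3/2}},\qquad\text{and so}\qquad\E Y(v)\ge y.
\end{equation}

\medskip\noindent\textbf{Step 3: the event.} Let $\mathcal E$ be the event that all of the following hold.
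\begin{enumerate}
\item[(E1)] The first $t_d$ entries of the sample sequence of \act{side} are distinct.
\item[(E2)] For each $j=0,\dots,d$, the first $t_j$ entries of the gates' sequence contain every destination of class $j$ at least $T$ times, and no destination of a higher class.
\item[(E3)] The first $n_0$ entries $v_1,\dots,v_{n_0}$ of the sample sequence of \act{enter} are distinct.
\item[(E4)] $\sum_{i=2}^{n_0}Y(v_i)>n_0y/4$.
\end{enumerate}
By the union bound, (E1) and (E3) each fail with probability at most $1/\eta$.

For (E2), a destination of class $j$ has expected count at least $\epsilon^{-1/2}\ge2T$. By Chebyshev's inequality, its count is below $T$ with probability at most $4\epsilon^{1/2}$. A higher class appears with probability at most $t_jM\epsilon^{j+2}\le2M\epsilon^{1/2}$. So (E2) fails with probability at most $6(d+1)M\epsilon^{1/2}\le1/\eta$.

Given distinct $v_i$, the variables $Y(v_i)\in[0,1]$ are independent and identically distributed. By \eqref{eq:EY} and Chebyshev's inequality, the sum in (E4) is below $(n_0-1)y/2$ with probability at most $4/((n_0-1)y)\le1/\eta$. Also $(n_0-1)y/2>n_0y/4$. Thus $\P(\mathcal E)\ge1-4/\eta$.

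\medskip\noindent\textbf{Step 4: the run on $\mathcal E$.} Write $G=e^{-\eta Q^k}$ for the current estimate of an action, and $G=e^{-\eta V^k}$ for that of a state. The agent minimizes $G$. We have $G\le\Phi\le1$ at all nodes and sinks by Lemma~\ref{lem:env}. The estimate $G$ of a \act{quit} action never exceeds its price.

Until \act{side} has been taken $t_d$ times, (E1) shows that every visited gate has an untried action. So $Q_1^k(s_1,\act{side})\ge1/\eta+I_2^k$, whereas $Q_1^k(s_1,\act{main})\le I_2^k$ once \act{main} has been tried. Therefore \act{main} is taken at most once before \act{side} has been taken $t_d$ times.

At a sink that pays less than $1$, the first two visits at each step use different actions. By (E2), all these sinks have exact estimates at steps $3,\dots,H$ once \act{side} has been taken $t_0$ times. This happens before any controller is visited and before the second use of \act{main}. From then on, a tried \act{drop} has $G=1$, and a tried \act{quit} has $G$ equal to its price.

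We claim that \act{enter} is taken at most $n_0$ times. Suppose instead that it is taken for the $(n_0+1)$-st time in episode $k^*$, and consider the run up to the start of that episode. Fix a root among $v_2,\dots,v_{n_0}$ that has a type $\tau$. Call it $w_d$, and let $w_{d-1},\dots,w_1$ be the successive children given by (ii). By (E3), the hub leads to $w_d$ exactly once. All visits to these nodes occur after the sinks have become exact. We record four facts.
\begin{enumerate}
\item[(F1)] \emph{After $m\ge2$ visits to $w_j$, its action \act{go} has been taken $m-1$ times.} The first two visits use different actions. Afterwards \act{go} is preferred, because its first sample has $G\le\Phi(\xi_1)<\theta_j<1$.
\item[(F2)] \emph{If $w_j$ has been visited at most $\tau_j$ times, then $G(w_j)<\theta_j$.} If it has an untried action, then $G(w_j)\le p^{j+1}$. Otherwise use (F1) and (i).
\item[(F3)] \emph{Once the controller of $w_j$ has been visited in $T$ episodes, $w_j$ has been visited at least $\tau_j+1$ times.} Otherwise, by (F2), the controller would have quit at most once. It would then have probed at least $T-1>\tau_j$ times.
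\item[(F4)] \emph{If $w_i$ has been visited $\tau_i+1$ or $\tau_i+2$ times for each $i\le j$, then $G(w_j)\ge\prod_{i\le j}1/(\tau_i+1)>\theta_j$.} By (F1), the estimate at $w_i$ averages $\tau_i$ or $\tau_i+1$ samples. One of them is $w_{i-1}$, or the bad sink if $i=1$.
\end{enumerate}

As long as each $w_j$ has been probed at most $\tau_j+1$ times, each has been visited at most $\tau_j+2$ times. This follows by downward induction on $j$. The root receives at most one visit from the hub. If $w_{j+1}$ has been visited at most $\tau_{j+1}+2$ times, then by (F1) and (ii) it has led to $w_j$ at most once.

Now suppose that some $w_j$ is probed for the $(\tau_j+2)$-nd time, and take the first episode in which this happens. By (E2), all controllers of lower levels have already been visited in $T$ episodes. By (F3) and the previous paragraph, (F4) applies to $w_j$ at the start of this episode. So \act{probe} has $G>\theta_j$, and \act{quit} is strictly preferred. This contradiction shows that no $w_j$ is probed more than $\tau_j+1$ times before episode $k^*$.

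At the start of episode $k^*$, the action \act{side} has been taken at least $t_d$ times, so every controller has been visited in $T$ episodes. Facts (F3) and (F4) give $G(w_d)\ge Y(w_d)$. The inequality $G\ge Y$ is trivial for roots without a type. By (E4), the estimate of \act{enter} is
\[
\frac1{n_0}\sum_{i\le n_0}G(v_i)\ge\frac1{n_0}\sum_{i=2}^{n_0}Y(v_i)>\frac y4.
\]
The hub therefore prefers \act{quit} in episode $k^*$. This contradiction proves the claim.

\medskip\noindent\textbf{Step 5: the loss.} In all but $n_0$ episodes, $\pi^k$ either takes \act{side} or quits at the hub. In the first case $e^{-\eta V_1^{\pi^k}}\ge1/(2e)\ge y/4$. In the second case $e^{-\eta V_1^{\pi^k}}=y/4$. By \eqref{eq:Z},
\[
\eta\,(V_1^*-V_1^{\pi^k})\ge d\log\big(e\kappa(1-2/\eta)\big)-\log\big(4e(d+1)d^{3/2}\big).
\]
Finally, $\log(e\kappa(1-2/\eta))\ge(1-C/\eta)\log(e\eta)$ for $\eta\ge\eta_0$.
\end{proof}

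\section{Proof of Theorem \ref{thm:replay}}\label{app:replay}

Write $\eta=|\beta|$. Fix a phase $j$ and condition on the earlier phases, so that the replayed policies are fixed. Let $\mathcal F_h$ be generated by the states at steps $1,\dots,h$ of all episodes in the phase. The counts $N_h$ are $\mathcal F_h$-measurable. Given $\mathcal F_h$, the next states are independent draws from $P_h$.

We show by backward induction that
\[
\E\big[e^{-\eta\bar V_h^j(s)}\,\big|\,\mathcal F_h\big]\le e^{-\eta V_h^*(s)}.
\]
Let $a=\pi_h^*(s)$. If $N_h(s,a)=0$, then $\bar V_h^j(s)\ge V_h^*(s)$. Otherwise $e^{-\eta\bar V_h^j(s)}\le e^{-\eta r_h(s,a)}[\widehat P_he^{-\eta\bar V_{h+1}^j}](s,a)$. Condition first on $\mathcal F_{h+1}$, which determines $\widehat P_h$, and use the induction hypothesis. Then condition on $\mathcal F_h$, given which $\widehat P_h(\cdot\,|\,s,a)$ is unbiased, and use \eqref{eq:ebe}. This completes the induction. Jensen's inequality now gives $\E\bar V_1^j\ge V_1^*$.

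The first $K$ episodes lie within the first $J=\lceil\sqrt{2K}\rceil+1$ phases, in which each policy $\bar\pi^j$ is run at most $J$ times. Hence
\begin{equation}\label{eq:replay}
\E\,\reg(K)\le J\sum_{j\le J}\E\big[V_1^*-V_1^{\bar\pi^j}\big]\le J\sum_{j\le J}\E\big[\bar V_1^j-V_1^{\bar\pi^j}\big].
\end{equation}

Let $\mu_h^j(s,a)$ be the probability that $\bar\pi^j$ visits $(h,s,a)$, and let $m_h^j=\sum_{i<j}\mu_h^i$. Put $\iota'=\log(2HS^2AJ^2)\lesssim\iota$. We claim that, with probability at least $1-1/J$, condition \eqref{eq:lowertail} holds in every phase $j\le J$ with $\gamma_h^j=9\iota'/(1+m_h^j)$.

If $m_h^j(s,a)<8\iota'$, then $\gamma_h^j(s,a)\ge1$ and the condition is trivial. Otherwise, the Chernoff bound gives $N_h(s,a)\ge m_h^j(s,a)/2$ except with probability $e^{-\iota'}$. Given $\mathcal F_h$, it also gives $P_h-\widehat P_h\le\sqrt{2P_h\iota'/N_h}$ at each $s'$, except with probability $e^{-\iota'}$. A union bound proves the claim.

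Since $\mu_h^j\le1$, we have $\sum_{j\le J}\mu_h^j/(1+m_h^j)\le2\log(1+J)$ at each $(h,s,a)$. So the quantities of Lemma~\ref{lem:over} satisfy $\sum_j\varepsilon_j^2\lesssim\chi H^2S^2A\iota^2$. The failure event adds at most $H$ to the last sum in \eqref{eq:replay}. Therefore
\[
\E\,\reg(K)\lesssim J\Big(\frac{H\iota}\eta\sqrt{\chi S^2AJ}+\chi H^3S^2A\iota^2\Big),
\]
and $J\lesssim\sqrt K$ completes the proof. \qed

\paragraph{Future directions.} We have not determined the loss of the Q-learning algorithm RSQ2 of \cite{fei21} without its bonus. Its averages are weighted, so Lemma~\ref{lem:max} does not apply to them directly. We also do not claim that the rate $K^{3/4}$ in Theorem~\ref{thm:replay} is optimal, and we do not know whether some schedule of policy replay attains $\sqrt K$.

\end{document}
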